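# Sample Complexity of Finding Stationary Points of a Convex Risk with Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population risk can be convex even though the loss on a single example is not. We determine how many samples are needed to make the gradient of such a risk small when the learner sees every sampled loss in full and has unlimited computation. For convex losses, Foster et al. (2019) showed that the answer depends at most polylogarithmically on the smoothness $H$ of the risk, and asked whether convexity of the losses can be dropped. We prove that it cannot. For every gradient variance $\sigma^2>0$, any learner needs $\Omega(\sqrt{HR/\epsilon}+\sigma^2/\epsilon^2)$ samples to find an $\epsilon$-stationary point, where $R$ bounds the distance to a minimizer. For $\rho$-weakly convex losses, we show that the sample complexity is $1+\sqrt{\min\{\rho,H\}R/\epsilon}+\sigma^2/\epsilon^2$ up to logarithmic factors. Our construction also shows that accelerated stochastic approximation attains the optimal excess risk among all learning rules, up to a constant factor.

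## 1. Introduction

Guarantees in smooth stochastic convex optimization usually have two terms. For example, a point with gradient norm at most $\epsilon$ can be found with about $\sqrt{HR/\epsilon}+\sigma^2/\epsilon^2$ stochastic gradients [8]. The second term is the cost of averaging out noise, and no estimator avoids it. The first term is the complexity of the noiseless first-order problem [6]. It is commonly viewed as the cost of seeing the objective only locally.

Foster et al. [8] examined this view in the *global oracle* model, where each sample reveals an entire loss function. This is the usual model of statistical learning. They showed that $O(\sigma^2\epsilon^{-2}\log^3(HR/\epsilon))$ samples suffice, an exponential improvement in the dependence on $H$. Their model and their first-order algorithms require only the population risk to be convex. This improvement, however, requires every individual loss to be convex. In a footnote preceding their Theorem 3, they asked whether that assumption can be removed.

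Classical lower bounds do not decide the matter. They hide directions that an algorithm must discover through successive local queries, whereas a learner with global access can query one sample arbitrarily often. Indeed, a single sample suffices when $\sigma=0$. This leads to the question:

> **If only the risk is convex, does full access to the sampled losses remove the polynomial dependence on smoothness?**

The answer is no. We establish three results.

(I) **A polynomial lower bound.** For every $\sigma>0$, all learners need $\Omega(\sqrt{HR/\epsilon})$ samples. Up to one logarithmic factor, this remains true when every individual loss is $H$-smooth.

(II) **The price of nonconvexity.** For $\rho$-weakly convex losses, we prove upper and lower bounds that match up to logarithmic factors. The polynomial term is $\sqrt{\min\{\rho,H\}R/\epsilon}$, which interpolates between the convex and unrestricted cases.

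(III) **Optimal excess risk.** For unrestricted losses, excess risk $\epsilon$ takes $\Theta(\sqrt{HR^2/\epsilon}+\sigma^2R^2/\epsilon^2)$ samples. Both terms in the guarantee of Lan [9] are therefore statistically necessary.

### 1.1 Related Works

**Stationary Points of Convex Risks.** Allen-Zhu [1] introduced recursive regularization for making stochastic gradients small, and Davis and Drusvyatskiy [7] applied it to Moreau envelopes. The closest work to ours is Foster et al. [8]. Without convexity of the losses, their results place the sample complexity between $\Omega(\sigma^2/\epsilon^2)$ and $\widetilde O(\sqrt{HR/\epsilon}+\sigma^2/\epsilon^2)$. We close this gap up to logarithms. Areces, Duchi and Sommers [2] recently studied stationarity for nonsmooth problems with convex losses.

**Convex Risks with Nonconvex Losses.** The stability analysis of regularized empirical risk minimization relies on convex losses [12]. Sekhari, Sridharan and Kale [11] showed that this method can fail when only the risk is convex, even where stochastic gradient descent succeeds. Their result concerns a class of algorithms, while ours applies to every learner.

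**Oracle Lower Bounds.** Our risk is based on Nesterov's chain function [10], with links that are flat near zero as in Woodworth and Srebro [13]. Related chains give lower bounds for deterministic and stochastic stationarity [3, 6]. Those arguments restrict access to the objective. Our new ingredient is an encoding of the chain that keeps its late directions hidden when the samples are fully disclosed.

**Notations.** All norms are Euclidean, or operator norms for derivatives. A function is $H$-smooth if its gradient is $H$-Lipschitz. We write $d_{\rm H}$ for Hamming distance. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\widetilde O,\widetilde\Theta$ hide a fixed power of $\log(2+HR/\epsilon+\sigma/\epsilon+\epsilon/\sigma)$.

## 2. Problem Setup

An instance consists of a loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R$, differentiable in its first argument, and a distribution $P$ on $\mathcal Z$. The risk is $F(w)=\mathbb E_{z\sim P}f(w;z)$, and we assume $\nabla F=\mathbb E\nabla f$. As in [8], the dimension is finite but unrestricted.

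**Assumption 1 (Problem Class).**

(I) $F$ is convex and $H$-smooth, and it has a minimizer of norm at most $R$.

(II) $\mathbb E\|\nabla f(w;z)-\nabla F(w)\|^2\le\sigma^2$ for every $w\in\mathbb R^d$.

(III) $f(\cdot\,;z)+\frac\rho2\|\cdot\|^2$ is convex for every $z$. Here $\rho\in[0,\infty]$, and $\rho=\infty$ imposes no condition.

A learner is a possibly randomized map from $n$ independent samples to a point $\widehat w$. It may depend on $f$ and on all parameters, but not on $P$. Let $n_{\rm grad}(\epsilon)$ be the smallest $n$ such that, for every $f$, some learner satisfies
$$\mathbb P\big(\|\nabla F(\widehat w)\|\le\epsilon\big)\ge 2/3$$
for all $P$ obeying Assumption 1. Define $n_{\rm risk}(\epsilon)$ in the same way, with the event $F(\widehat w)-\min F\le\epsilon$.

**Remark 1 (Relation to the Global Oracle).** The model of [8] is the case $\rho=\infty$, and their polylogarithmic upper bound concerns $\rho=0$. They measure the error in expectation. By Markov's inequality, our lower bounds apply to that criterion after changing $\epsilon$ by a factor of three.

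Section 3 presents the lower bounds. Section 4 gives a matching algorithm and the resulting rates. All proofs appear in the appendices.

## 3. Sample Complexity Lower Bounds

**Theorem 1 (Lower Bounds for All Learners).** There is an absolute constant $c>0$ such that the following hold for every $\sigma>0$.

(I) If $\rho=\infty$ and $\epsilon\le cHR$, then
$$n_{\rm grad}(\epsilon)\ge c\left(\sqrt{\frac{HR}{\epsilon}}+\frac{\sigma^2}{\epsilon^2}\right).$$

(II) If $0<\rho\le H$ and $\epsilon\le c\rho R$, then
$$n_{\rm grad}(\epsilon)\ge c\left(\frac{\sqrt{\rho R/\epsilon}}{\log\big(\rho R/\min\{\epsilon,\sigma\}\big)}+\frac{\sigma^2}{\epsilon^2}\right).$$
The first term is necessary even if every loss is $\rho$-smooth.

The proof is in Appendix D. In the construction, each sample discloses all but a fraction $p$ of a hidden bit string. The successive directions of a chain function depend on this string at increasingly fine resolutions. A sample has an accurate gradient at any point chosen independently of it. Nevertheless, $n$ samples leave a fraction $p^n$ of the bits unknown, and this hides the last direction.

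**Erased Data.** Fix an integer $T\ge8$, an odd integer $r\ge3$ and $p\in(0,1)$. Put $M=r^T$. For $\theta\in\{0,1\}^M$, a sample $z\sim P_\theta$ is a copy of $\theta$ in which each bit is independently replaced by $*$ with probability $p$. Let $\bar z$ be the string obtained by replacing every $*$ with $0$.

Choose unit vectors $u_0,u_1\in\mathbb R^2$ with $\langle u_0,u_1\rangle=e^{-1/M}$, and define
$$\phi_1(\theta)=u_{\theta_1}\otimes\cdots\otimes u_{\theta_M},\qquad \phi_{k+1}(\theta)=\phi_k(\theta)^{\otimes r}.$$
These are unit vectors in $\mathcal V_1=(\mathbb R^2)^{\otimes M}$ and $\mathcal V_{k+1}=\mathcal V_k^{\otimes r}$, respectively. They satisfy
$$\langle\phi_k(\theta),\phi_k(\theta')\rangle=\exp\big(-r^{k-1}d_{\rm H}(\theta,\theta')/M\big).\tag{1}$$

The decision variable is $w=(w_1,\dots,w_{T+1})\in\mathcal V_1\oplus\cdots\oplus\mathcal V_{T+1}$. For a given $\theta$, write $x_k(w)=\langle w_k,\phi_k(\theta)\rangle$. Let $Q_\theta$ be the orthogonal projection that sends each block $w_k$ to $x_k(w)\phi_k(\theta)$.

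A sample determines a substitute for $Q_\theta$. Set $\pi_j=I_2$ if $z_j=*$, and $\pi_j=u_{z_j}u_{z_j}^\top$ otherwise. Let $\Pi_z$ be the orthogonal projection acting on block $k$ as $(\pi_1\otimes\cdots\otimes\pi_M)^{\otimes r^{k-1}}$. Its accuracy on a fixed vector does not deteriorate with the tensor power.

**Lemma 1 (Accuracy of the Sample Projection).** For every $\theta$ and every fixed vector $v$,
$$\mathbb E_{z\sim P_\theta}\|(\Pi_z-Q_\theta)v\|^2\le p\|v\|^2,\qquad \mathbb E_{z\sim P_\theta}\|\phi_1(\bar z)-\phi_1(\theta)\|^2\le2p.$$

**Coupling Adjacent Blocks.** Fix an even $C^\infty$ function $h$ with $h=0$ on $[-1,1]$, $0\le h''\le1$ everywhere, and $h''=1$ outside $[-2,2]$. Our chain is the convex, $4$-smooth function
$$\Psi(x)=-x_1+\sum_{k=1}^Th(x_k-x_{k+1}),\qquad x\in\mathbb R^{T+1}.$$
The next lemma implements a link of this chain without knowledge of its direction.

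**Lemma 2 (Direction-Free Link).** For every Euclidean space $\mathcal V$ and odd $r\ge3$, there is a $C^\infty$ function $\Lambda$ on $\mathcal V\oplus\mathcal V^{\otimes r}$ such that
$$\Lambda(a\phi,\,b\phi^{\otimes r})=h(a-b)\qquad\text{for all unit }\phi\in\mathcal V\text{ and all }a,b\in\mathbb R.$$
It vanishes near the origin and satisfies $\|\nabla^2\Lambda\|,\|\nabla^3\Lambda\|\le Cr^6$ everywhere.

Lemmas 1 and 2 are proved in Appendices A and B.

**The Loss.** Let $G(y)=\sum_{k=1}^T\Lambda(y_k,y_{k+1})$, where the $k$th term uses $\mathcal V=\mathcal V_k$. Define
$$g(w;z)=G(\Pi_zw)-\langle w_1,\phi_1(\bar z)\rangle .$$
This approximates the convex function
$$g_\theta(w)=G(Q_\theta w)-\langle w_1,\phi_1(\theta)\rangle=\Psi(x(w)).$$
The approximation error grows with $\|w\|$, so we switch it off outside a ball. Put $R_0=8T\sqrt{T+1}$ and $\tau=T/R_0^2$. Let $\chi(w)=\chi_0(\|w\|/R_0)$, where $\chi_0$ is a fixed $C^\infty$ function with values in $[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. The loss is
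$$f(w;z)=\chi(w)g(w;z)+A(\|w\|-R_0)_+^2+\frac\tau2\|w\|^2.\tag{2}$$
It does not depend on $\theta$. We write $F_\theta$ for its risk under $P_\theta$.

**Proposition 1 (Hard Family).** There are absolute constants $A,C_0\ge1$ and $c_0>0$ such that, for all $T,r$ as above and all $s\in(0,1]$, some choice of $p$ has the following properties.

(I) Each $F_\theta$ is $C_0$-smooth and $\tau/2$-strongly convex. Its minimizer has norm at most $3R_0$, and $F_\theta(0)-\min F_\theta\le28T$.

(II) Each $f(\cdot\,;z)$ is $C_0r^6$-smooth. Under each $P_\theta$, the gradient variance is at most $s^2$ at every point.

(III) If $n\le c_0T\log r/\log(rT/s)$, then for every learner there is a $\theta$ such that, with probability at least $0.99$,
$$F_\theta(\widehat w)-\min F_\theta\ge2T\qquad\text{and}\qquad\|\nabla F_\theta(\widehat w)\|\ge\frac{T}{2R_0}.$$

Appendix C contains the proof. Taking $r$ large gives Theorem 1(I), and taking $r=3$ gives Theorem 1(II).

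**Remark 2 (Other Function Classes).** Appendix D shows that the risks behind the first terms of Theorem 1 are $(\epsilon/R)$-strongly convex and satisfy $F(0)-\min F\le24\epsilon R$. Hence the strongly convex result [8, Theorem 3] also fails without convex losses: the worst-case sample complexity grows at least as the square root of the condition number. If the distance bound is replaced by $F(0)-\min F\le\Delta$, then taking $R=\Delta/(24\epsilon)$ gives the lower bound $\Omega(\sqrt{H\Delta}/\epsilon)$ for $\rho=\infty$ and $\epsilon\le c\sqrt{H\Delta}$.

## 4. A Matching Algorithm

The upper bound combines existing tools. For $\lambda>0$, the Moreau envelope
$$F^\lambda(v)=\min_w\Big\{F(w)+\frac\lambda2\|w-v\|^2\Big\}$$
is convex and $\lambda$-smooth, and it has the same minimizers as $F$. When $\lambda\ge2\rho$, the empirical version of this proximal problem is strongly convex. It yields the gradient estimate
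$$\gamma_m(v)=\lambda\big(v-y_m(v)\big),\qquad y_m(v)=\arg\min_w\Big\{\frac1m\sum_{i=1}^mf(w;z_i)+\frac\lambda2\|w-v\|^2\Big\}.$$
We remove its bias by randomized multilevel sampling [5], which Asi et al. [4] used to estimate gradients of Moreau envelopes. Draw $J\ge1$ with $\mathbb P(J=j)=q_j=j^22^{-j}/6$, take $2^J$ fresh samples, and return
$$\widehat\gamma(v)=\gamma_1(v)+\frac{\gamma_{2^J}(v)-\gamma_{2^{J-1}}(v)}{q_J}.\tag{3}$$

**Algorithm 1 (Two-Stage Method for $\rho<H$).**

1. Set $\lambda=\max\{2\rho,\epsilon/R\}$.
2. Apply the first-order method of [8, Corollary 1] to $F^\lambda$, with gradient estimates (3) and target accuracy $\epsilon/30$. Call its output $v$.
3. Apply the method of [8, Theorem 3] to the convex losses $f(\cdot\,;z)+\frac\lambda2\|\cdot-v\|^2$, with fresh samples and target accuracy $\epsilon/30$. Return its output.

The algorithm returns $0$ if it exhausts its sample budget. When $\rho\ge H$, we apply the first-order method directly to $F$.

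**Theorem 2 (Upper Bound).** For $\rho\in[0,\infty]$, $\sigma>0$ and $\epsilon\le HR$,
$$n_{\rm grad}(\epsilon)=\widetilde O\left(1+\sqrt{\frac{\min\{\rho,H\}R}{\epsilon}}+\frac{\sigma^2}{\epsilon^2}\right).$$

The proof is in Appendix E. The following two consequences are proved in Appendix F.

**Corollary 1 (Sample Complexity of Stationarity).** For $\rho\in[0,\infty]$, $\sigma>0$ and $\epsilon\le cHR$,
$$n_{\rm grad}(\epsilon)=\widetilde\Theta\left(1+\sqrt{\frac{\min\{\rho,H\}R}{\epsilon}}+\frac{\sigma^2}{\epsilon^2}\right).$$

**Corollary 2 (Sample Complexity of Risk Minimization).** For $\rho=\infty$, $\sigma>0$ and $\epsilon\le cHR^2$,
$$n_{\rm risk}(\epsilon)=\Theta\left(\sqrt{\frac{HR^2}{\epsilon}}+\frac{\sigma^2R^2}{\epsilon^2}\right).$$

## 5. Conclusion

The polylogarithmic dependence on smoothness in the global oracle model requires more than a convex risk. Without a restriction on the losses, one-pass stochastic gradient methods are sample-optimal, up to logarithms for stationarity and up to constants for excess risk. The weak convexity parameter determines how much global access can save.

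Two questions remain. Our hard instances have dimension doubly exponential in $T\log r$. They settle the dimension-free problem, but we do not know whether polynomial dimension suffices. We also have not determined the exact logarithmic factors in Corollary 1.

## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

[2] F. Areces, J. Duchi, M. Sommers. Finding a stationary point of a stochastic convex problem. arXiv:2607.06883, 2026.

[3] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[4] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

[5] J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

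[6] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II: First-order methods. *Mathematical Programming*, 2021.

[7] D. Davis, D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556, 2018.

[8] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019. arXiv:1902.04686.

[9] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.

[10] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[11] A. Sekhari, K. Sridharan, S. Kale. SGD: The role of implicit regularization, batch-size and multiple-epochs. *NeurIPS*, 2021.

[12] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

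[13] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## Appendix A. Proof of Lemma 1

Fix $\theta$, and let $u_{\theta_j}^\perp$ be a unit vector orthogonal to $u_{\theta_j}$. Each tensor factor of $\mathcal V_k$ belongs to one bit $j$. Choosing either $u_{\theta_j}$ or $u_{\theta_j}^\perp$ in every factor gives an orthonormal basis of $\mathcal V_k$.

For every $z$ in the support of $P_\theta$, the projection $\Pi_z$ is diagonal in this basis. It always retains the basis vector $\phi_k(\theta)$. Every other basis vector has a factor $u_{\theta_j}^\perp$ and is retained only if bit $j$ is erased. It is therefore retained with probability at most $p$. Summing the squared coefficients of $v$ over these basis vectors and over all blocks proves the first inequality.

For the second inequality, (1) gives
$$\|\phi_1(\bar z)-\phi_1(\theta)\|^2=2\big(1-e^{-d_{\rm H}(\bar z,\theta)/M}\big)\le2d_{\rm H}(\bar z,\theta)/M,$$
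and $\mathbb E\,d_{\rm H}(\bar z,\theta)\le pM$. $\square$

## Appendix B. Proof of Lemma 2

**Construction.** Write $r=2q+1$ and $v=(y,Y)\in\mathcal V\oplus\mathcal V^{\otimes r}$. Reshape $Y$ into a matrix $\bar Y$ from $\mathcal V^{\otimes(q+1)}$ to $\mathcal V^{\otimes q}$, and regard $\bar Y\bar Y^\top$ as an element of $\mathcal V^{\otimes2q}$. Define
$$U(v)=\langle Y,y^{\otimes r}\rangle,\qquad D(v)=\langle Y,\,y\otimes\bar Y\bar Y^\top\rangle .$$
Since $\|XZ^\top\|_F\le\|X\|_F\|Z\|_F$, both are diagonals of multilinear forms of norm at most one. Moreover, $|U|\le\|y\|^r\|Y\|$ and $|D|\le\|y\|\|Y\|^3$. For $v\ne0$, set
$$B(v)=\frac{U(v)}{\|v\|^{2q}}+\sum_{i=0}^{q-1}\frac{D(v)\|y\|^{2i}}{\|v\|^{2i+2}},\qquad \mathcal E(v)=\|v\|^2-2B(v),$$
and put $\mathcal E(0)=0$. With $t=\|y\|^2/\|v\|^2$,
$$|B(v)|\le\|y\|\|Y\|\Big(t^q+(1-t)\sum_{i=0}^{q-1}t^i\Big)=\|y\|\|Y\|.$$
Hence $0\le\mathcal E(v)\le2\|v\|^2$.

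At $v=(a\phi,b\phi^{\otimes r})$ we have $U=a^rb$ and $D=ab^3$. The same geometric sum gives $B=ab$, so $\mathcal E=(a-b)^2$. Thus $\Lambda=h(\sqrt{\mathcal E})$ has the required values. It vanishes where $\mathcal E\le1$, and in particular near the origin. It is therefore $C^\infty$.

**Derivatives of $\mathcal E$.** The function $B$ has at most $r$ terms. Each numerator is the diagonal of a multilinear form of norm at most one and degree at most $r+1$. On the unit sphere, its $j$th derivative has norm at most $(r+1)^j$. For $j\le3$, the $j$th derivative of each factor $\|v\|^{-2m}$ with $m\le q$ has norm at most $Cr^j$ there. The product rule and homogeneity of degree two give
$$\|\nabla^j\mathcal E(v)\|\le Cr^4\|v\|^{2-j},\qquad j=1,2,3,\quad v\neq0.$$
It follows that $\mathcal E$ is $Cr^4$-smooth on the whole space. A nonnegative $L$-smooth function has squared gradient norm at most $2L$ times its value. Hence $\|\nabla\mathcal E\|\le Cr^2\sqrt{\mathcal E}$.

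**Derivatives of $\Lambda$.** Write $\Lambda=\psi(\mathcal E)$ with $\psi(t)=h(\sqrt t)$. We have $|h'(t)|\le|t|$, and $h'',h'''$ are bounded. For $t\ge1$, this gives
$$|\psi'(t)|\le C,\qquad|\psi''(t)|\le Ct^{-1},\qquad|\psi'''(t)|\le Ct^{-3/2}.$$
Only points with $\mathcal E\ge1$ need to be considered, and they satisfy $\|v\|^2\ge1/2$. At these points,
$$\|\nabla^2\Lambda\|\le|\psi''|\|\nabla\mathcal E\|^2+|\psi'|\|\nabla^2\mathcal E\|\le Cr^4,$$
$$\|\nabla^3\Lambda\|\le|\psi'''|\|\nabla\mathcal E\|^3+3|\psi''|\|\nabla\mathcal E\|\|\nabla^2\mathcal E\|+|\psi'|\|\nabla^3\mathcal E\|\le Cr^6.\qquad\square$$

## Appendix C. Proof of Proposition 1

Each block occurs in at most two terms of $G$. Lemma 2 therefore gives $\|\nabla^2G\|,\|\nabla^3G\|\le K$ for some $K=Cr^6\ge1$. Also $G(0)=0$ and $\nabla G(0)=0$.

**Step 1: Approximation error.** Fix $\theta$, and write $Q=Q_\theta$, $N_z=\Pi_z-Q$ and $e(w;z)=g(w;z)-g_\theta(w)$. Then
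$$\nabla e=\Pi_z\big[\nabla G(\Pi_zw)-\nabla G(Qw)\big]+N_z\nabla G(Qw)-\big(\phi_1(\bar z)-\phi_1(\theta),0,\dots,0\big).$$
The first term has norm at most $K\|N_zw\|$. The vector $\nabla G(Qw)$ does not depend on $z$ and has norm at most $K\|w\|$. By Lemma 1,
$$\big(\mathbb E\|\nabla e(w;z)\|^2\big)^{1/2}\le2K\sqrt p\,(\|w\|+1).$$
Since $e(0;z)=0$, integrating along the segment from $0$ to $w$ gives
$$\big(\mathbb E\,e(w;z)^2\big)^{1/2}\le2K\sqrt p\,(\|w\|+1)\|w\|.$$
For a fixed unit vector $v$,
$$|\nabla^2e[v,v]|=\big|\nabla^2G(\Pi_zw)[\Pi_zv,\Pi_zv]-\nabla^2G(Qw)[Qv,Qv]\big|\le K\|N_zw\|+2K\|N_zv\|.$$
The root mean square of the right side is at most $K\sqrt p\,(\|w\|+2)$.

The cutoff $\chi$ is supported on $\|w\|\le3R_0$, with $\|\nabla\chi\|\le C/R_0$ and $\|\nabla^2\chi\|\le C/R_0^2$. By the product rule, for every $w$ and every unit $v$, each of
$$|\chi e|,\qquad\|\nabla(\chi e)\|,\qquad|\nabla^2(\chi e)[v,v]|\tag{4}$$
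has root mean square at most $C_1KR_0^2\sqrt p$, where $C_1\ge1$ is absolute. Choose
$$p=\left(\frac{s\tau}{2C_1KR_0^2}\right)^2 .$$
Then all three root mean squares are at most $s\tau/2\le s/2$, and
$$\log(1/p)\le C\log(rT/s).\tag{5}$$

**Step 2: Convexity, smoothness and variance.** The function $g_\theta$ is convex and $4$-smooth, with $g_\theta(0)=0$ and $\|\nabla g_\theta(0)\|=1$. On the support of $\chi$, it satisfies $|g_\theta|\le CR_0^2$ and $\|\nabla g_\theta\|\le CR_0$. Consequently, $\|\nabla^2(\chi g_\theta)\|\le A$ for an absolute constant $A\ge1$. We use this constant in (2).

Let $F_\theta^0=\chi g_\theta+A(\|w\|-R_0)_+^2$. The function $(\|w\|-R_0)_+^2$ is convex and $2$-smooth, and its Hessian is at least the identity when $\|w\|\ge2R_0$. When $\|w\|<2R_0$, we have $\chi g_\theta=g_\theta$. Thus $0\preceq\nabla^2F_\theta^0\preceq3AI$ off the sphere $\|w\|=R_0$. Every line meets this sphere at most twice and $F_\theta^0$ is $C^1$, so $F_\theta^0$ is convex and $3A$-smooth.

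Now write
$$f(w;z)=F_\theta^0(w)+\frac\tau2\|w\|^2+\chi(w)e(w;z).\tag{6}$$
By the bounds on (4), the Hessian of $\mathbb E[\chi e]$ has norm at most $\tau/2$. Hence $F_\theta$ is $\tau/2$-strongly convex and $(3A+2)$-smooth. Only the last term of (6) is random, so the gradient variance is at most $s^2$ everywhere.

Each $g(\cdot\,;z)$ is $K$-smooth, vanishes at $0$, and has a unit gradient there. The product rule shows, as above, that $f(\cdot\,;z)$ is $CK$-smooth. This proves (II).

**Step 3: Good points must use the last direction.** The properties of $h$ imply $h(t)\ge\frac12(|t|-2)_+^2\ge t-\frac52$. Applying this to the first $k-1$ links, and using $h\ge0$ for the others, gives
$$\Psi(x)\ge-x_k-\tfrac52T\qquad\text{for every }k\le T+1.\tag{7}$$
Let $w^\circ=8T(\phi_1(\theta),\dots,\phi_{T+1}(\theta))$. Its norm is $R_0$ and $g_\theta(w^\circ)=-8T$. By (6),
$$F_\theta(w^\circ)\le-\tfrac{15}2T+\tfrac12.$$
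Since $F_\theta\ge0$ when $\|w\|\ge3R_0$, the minimizer lies inside that radius. Every $w$ inside it has some $k$ with $x_k(w)\le3R_0/\sqrt{T+1}=24T$. Equations (6) and (7) then give $F_\theta(w)\ge-28T$. As $F_\theta(0)=0$, this completes (I).

Define
$$S_\theta=\{w:\|w\|<3R_0,\ x_{T+1}(w)>T\}.$$
If $w\notin S_\theta$, then $\chi(w)g_\theta(w)\ge-\frac72T$, either by (7) or because $\chi(w)=0$. Therefore
$$F_\theta(w)-F_\theta(w^\circ)\ge4T-1\ge2T.$$
If also $\|w\|<3R_0$, convexity gives $\|\nabla F_\theta(w)\|\ge2T/\|w-w^\circ\|\ge T/(2R_0)$. If $\|w\|\ge3R_0$, the gradient is radial and has norm at least $\tau\|w\|\ge3T/R_0$. Both inequalities in (III) thus hold outside $S_\theta$.

**Step 4: The last direction is hidden.** Draw $\theta$ uniformly from $\{0,1\}^M$. Let $\mathcal J$ be the set of bits erased in all $n$ samples, so that $|\mathcal J|\sim\mathrm{Binomial}(M,p^n)$. Condition on the samples and on the learner's randomness. Then $\widehat w$ is fixed, the bits outside $\mathcal J$ are known, and the bits in $\mathcal J$ are independent and uniform.

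The conditional second-moment matrix of $\phi_{T+1}(\theta)$ has the same nonzero eigenvalues as $2^{-|\mathcal J|}$ times the Gram matrix of its possible values. By (1) and $M=r^T$, this Gram matrix has entries $e^{-d_{\rm H}(\theta,\theta')}$. After normalization, the entries are nonnegative and every row sums to
$$\Big(\frac{1+e^{-1}}2\Big)^{|\mathcal J|}\le0.7^{|\mathcal J|}.$$
This bounds the largest eigenvalue. Hence the conditional expectation of $x_{T+1}(\widehat w)^2$ is at most $0.7^{|\mathcal J|}\|\widehat w\|^2$. By Markov's inequality,
$$\mathbb P(\widehat w\in S_\theta)\le\frac{9R_0^2}{T^2}\,\mathbb E\,0.7^{|\mathcal J|}\le576(T+1)\exp(-0.3Mp^n).$$

For a sufficiently small $c_0$, the assumption on $n$ and (5) imply $n\log(1/p)\le\frac T2\log r$. Then $Mp^n\ge3^{T/2}$, and the last display is below $0.01$ for all $T\ge8$. Since this bound holds on average over $\theta$, it holds for some fixed $\theta$. Together with Step 3, this proves (III). $\square$

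## Appendix D. Proof of Theorem 1

**The polynomial terms.** For $\mu>0$ and $\ell=R/(3R_0)$, replace (2) by the loss $\mu\ell^2f(w/\ell;z)$. This multiplies curvature bounds by $\mu$, gradients by $\mu\ell$ and values by $\mu\ell^2$. The minimizer now has norm at most $R$. With $s=\min\{1,\sigma/(\mu\ell)\}$, the gradient variance is at most $\sigma^2$. The bounds in Proposition 1(III) become
$$F(\widehat w)-\min F\ge\frac{\mu R^2}{288\,T(T+1)},\qquad\|\nabla F(\widehat w)\|\ge\frac{\mu R}{384\,T(T+1)}.\tag{8}$$

Let $T$ be the largest integer for which the gradient bound in (8) exceeds $\epsilon$. For the choices of $\mu$ below and a sufficiently small $c$, we have $T\ge8$ and $T=\Theta(\sqrt{\mu R/\epsilon})$.

For (I), take $\mu=H/C_0$ and any odd $r\ge T/s$. The risk is $H$-smooth, and $\log r/\log(rT/s)\ge1/2$. Every learner with $n\le c_0T/2$ therefore fails.

For (II), take $r=3$ and $\mu=\rho/(3^6C_0)$. Every loss is $\rho$-smooth, so it is $\rho$-weakly convex and the risk is $H$-smooth. Since $T\le\mu R/\epsilon$ and $T\ell\le R$,
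$$3T/s=3\max\{T,\ \mu T\ell/\sigma\}\le\rho R/\min\{\epsilon,\sigma\}.$$
Proposition 1(III) gives the claimed first term.

To verify Remark 2, note that the rescaled strong convexity constant is $\mu/(128T(T+1))>3\epsilon/R$. Maximality of $T$ gives $\mu R/(T(T+1))\le480\epsilon$. The initial gap is therefore at most $28T\mu\ell^2\le24\epsilon R$.

**The variance term.** We include the standard two-point argument (compare [8, Theorem 4]). On $\mathbb R$, consider the convex loss
$$f(w;z)=\frac\beta2w^2-zw,\qquad z\sim\mathcal N(\pm a,\sigma^2).\tag{9}$$
By Pinsker's inequality, the two laws of $n$ samples have total variation distance at most $\sqrt n\,a/\sigma$. Identifying the sign with probability $2/3$ under both laws requires $n\ge\sigma^2/(9a^2)$.

Take $\beta=H$ and $a=2\epsilon$. Both minimizers have absolute value at most $R$, and every $\epsilon$-stationary point reveals the sign. Hence $n_{\rm grad}(\epsilon)\ge\sigma^2/(36\epsilon^2)$ for every $\rho$. The maximum of two lower bounds is at least half their sum, which completes the proof. $\square$

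## Appendix E. Proof of Theorem 2

We use two results of Foster et al. [8], with logarithmic factors suppressed.

- **[8, Corollary 1].** Suppose a convex $L$-smooth function has a minimizer within distance $R$ of the starting point. Given unbiased gradient estimates of variance at most $\sigma^2$, one can attain expected gradient norm $\epsilon$ with $\widetilde O(1+\sqrt{LR/\epsilon}+\sigma^2/\epsilon^2)$ estimates.
- **[8, Theorem 3].** Suppose the losses are convex, the gradient variance is at most $\sigma^2$, and the risk is $L$-smooth and $\lambda$-strongly convex. Then expected gradient norm $\epsilon$ is attainable from $O((1+\sigma^2/\epsilon^2)\log^3(2L/\lambda))$ samples.

For $\rho\ge H$, the first result and Markov's inequality prove the theorem. Suppose now that $\rho<H$. We first analyze Algorithm 1 with an unlimited sample budget.

**The gradient estimator.** Fix $v$, and let $y^*$ minimize $\Phi=F+\frac\lambda2\|\cdot-v\|^2$. Then $\nabla F^\lambda(v)=\lambda(v-y^*)$. The objective defining $y_m(v)$ is $\lambda/2$-strongly convex, and its gradient at $y^*$ is $\frac1m\sum_i\nabla f(y^*;z_i)-\nabla F(y^*)$. Thus
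$$\mathbb E\|\gamma_m(v)-\nabla F^\lambda(v)\|^2=\lambda^2\,\mathbb E\|y_m(v)-y^*\|^2\le4\sigma^2/m.$$
In particular, $\mathbb E\|\gamma_{2^j}-\gamma_{2^{j-1}}\|^2\le24\sigma^22^{-j}$. The series for $\mathbb E\widehat\gamma(v)$ converges absolutely and telescopes to $\nabla F^\lambda(v)$. Moreover,
$$\mathbb E\|\widehat\gamma(v)-\nabla F^\lambda(v)\|^2\le8\sigma^2+2\sum_{j\ge1}\frac{24\sigma^22^{-j}}{q_j}\le500\sigma^2.$$
Step 2 therefore attains $\mathbb E\|\nabla F^\lambda(v)\|\le\epsilon/30$ with $N=\widetilde O(1+\sqrt{\rho R/\epsilon}+\sigma^2/\epsilon^2)$ calls to (3).

**Accuracy of the output.** In Step 3, the risk $\Phi$ has condition number at most $1+HR/\epsilon$. This step attains $\mathbb E\|\nabla\Phi(\widehat w)\|\le\epsilon/30$ with $\widetilde O(1+\sigma^2/\epsilon^2)$ samples. By strong convexity of $\Phi$,
$$\|\nabla F(\widehat w)\|\le\|\nabla\Phi(\widehat w)\|+\lambda\|\widehat w-y^*\|+\lambda\|y^*-v\|\le2\|\nabla\Phi(\widehat w)\|+\|\nabla F^\lambda(v)\|.$$
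The right side has expectation at most $\epsilon/10$. The output is thus $\epsilon$-stationary with probability at least $0.9$.

**The sample budget.** Choose $j_0=O(\log(2N))$ with $N\sum_{j>j_0}q_j\le1/20$. With probability at least $0.95$, every call has $J\le j_0$. The calls with $J\le j_0$ use at most $N\sum_{j\le j_0}2^jq_j\le Nj_0^3$ samples in expectation. By Markov's inequality and a union bound, Step 2 uses at most $20Nj_0^3$ samples with probability at least $0.9$. Imposing this budget leaves a success probability of at least $0.8$. $\square$

## Appendix F. Proofs of Corollaries 1 and 2

For Corollary 1, the upper bound is Theorem 2. The problem class grows with $\rho$, so we may apply Theorem 1(II) with $\min\{\rho,H\}$ in place of $\rho$. If its condition on $\epsilon$ fails, the square-root term is $O(1)$. In that case the example (9) suffices, since it requires at least $\max\{1,\sigma^2/(36\epsilon^2)\}$ samples.

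For Corollary 2, the method of Lan [9], run on the ball of radius $R$, attains expected excess risk $O(HR^2/n^2+\sigma R/\sqrt n)$ from $n$ stochastic gradients under Assumption 1(I)–(II). Markov's inequality gives the upper bound.

For the lower bound, take $\mu=H/C_0$ in (8), and let $T$ be the largest integer for which the excess risk bound exceeds $\epsilon$. With an odd $r\ge T/s$, Proposition 1 gives $n_{\rm risk}(\epsilon)\ge c\sqrt{HR^2/\epsilon}$. Finally, use (9) with $\beta=4\epsilon/R^2\le H$ and $a=\beta R$. Any point that is zero or has the wrong sign has excess risk at least $2\epsilon$. Hence $n_{\rm risk}(\epsilon)\ge\sigma^2R^2/(144\epsilon^2)$. $\square$
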